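# Bounding the Error of Market Abstractions One Entry at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium computed from approximate valuations is useful only if its guarantees survive under the true valuations. Kroer, Peysakhovich, Sodomka and Stier-Moses proved that they do, up to an $\ell_1$ error, for a class of properties covering regret, envy, maximin share, strong Pareto improvement and weighted welfare. We give a simpler proof of their theorem, with the same constants and in the same generality. Changing a single valuation moves both sides of each defining inequality in the same direction, so the gap between them changes by at most the larger of the two moves. Changing the valuations one at a time then proves the theorem. The argument treats per-buyer and global properties together, and it does not need utilities to be additive.

## 1 Introduction

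Large markets are often solved with valuations that have been estimated or compressed. Kroer et al. (2022) call such a simplified market an *abstraction*, and they ask how good its equilibrium is for the real buyers. Their main theorem concerns properties that are *linear and quantified over a fixed set* (LQFS). If such a property holds under the abstract valuations, then it holds under the true ones, up to an error proportional to the $\ell_1$ distance between them. This note gives a simpler proof of that theorem.

An LQFS inequality may contain both a maximum and a minimum over bundles, and the bundles attaining them change with the valuations. The original proof is elementary, but it has to keep track of these bundles. It selects them, expands the resulting inequality in coordinates, isolates and estimates an error term, and reassembles the inequality. Global properties require a second calculation.

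We avoid these steps by looking at one entry of the valuation matrix. Raising a buyer's value for one item by $t$ raises that buyer's utility for every bundle by between $0$ and $t$. The same is then true of the best and the worst utility in any collection, whichever bundles attain them. This settles the case of one changed entry, and the general case follows by adding up.

After the proof we recover the guarantees for market equilibria. We then show that the same argument covers some non-additive utilities, and that the constant in the theorem cannot be improved.

## 2 Related Work

The LQFS definition and Theorem 1 below are due to Kroer et al. (2022), who build on the linear properties of Balkanski et al. (2014). We follow the arXiv version marked as forthcoming in *Operations Research*. Theirs is the only earlier proof of the full theorem that we know of, and the Appendix compares it with ours. Both proofs obtain the constant from the fact that two nonnegative numbers differ by at most the larger one. An earlier arXiv version of their paper treats the properties separately, using a lemma that compares two bundles, and loses a factor of two for the maximin share.

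Several papers transfer individual guarantees using a uniform bound on the error in utilities. Murray et al. (2020, Proposition 4) do so for robust envy and regret. Areyan Viqueira et al. (2021, Theorem 1) do so for competitive equilibria of combinatorial markets. These arguments are short, but they pay for the error once on each side of an inequality. In the notation below they would give the constant $1+\lambda$, whereas the theorem asserts $\max(1,\lambda)$.

The closest recent result is by Huang and Teh (2026, Theorem 5.1), on approximate maximin shares in online allocation with predicted values. They avoid the factor of two by accounting separately for overestimated and underestimated values. Our proof of Theorem 1 does not need that separation. The refined bound in Theorem 3 does use it, and for maximin shares this refinement should be credited to them.

The tools we use are standard. Replacing coordinates one at a time is the usual way to prove an $\ell_1$ Lipschitz bound, and in cryptography it is called a hybrid argument (Goldwasser and Micali 1984). The stability of maxima and minima is the simplest case of a general fact about order-preserving maps that commute with adding constants (Crandall and Tartar 1980). None of the proofs below relies on an outside result.

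## 3 Fisher Markets and Their Equilibria

There are $n$ buyers and $m$ items. As in the theorem of Kroer et al., supplies are normalized to one. A *bundle* is a vector $y\in[0,1]^m$. An *allocation* is a matrix $X\in\mathbb R_+^{n\times m}$ whose columns sum to at most one, so each row $x_i$ is a bundle. It is *full* if every column sums to one. For indivisible items, bundles and allocations are restricted to have entries in $\{0,1\}$.

Buyer $i$ has a budget $B_i>0$ and a value vector $v_i$, which is row $i$ of a matrix $V\in\mathbb R_+^{n\times m}$. The buyer's utility for a bundle $y$ is $u_i(y)=v_i\cdot y$.

**Definition 1.** Prices $p\in\mathbb R^m_+$ and a full allocation $X$ form a *market equilibrium* if each $x_i$ maximizes $u_i$ among the bundles $y$ with $p\cdot y\le B_i$.

### 3.1 Quasi-Linear Utilities

In a quasi-linear market, the leftover money $B_i-p\cdot y$ is added to $u_i(y)$. We always hold prices and budgets fixed, so this term does not move when the valuations do. The theorems and proofs below apply to both models as written.

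## 4 Market Abstractions

Solving an abstraction and lifting its solution produces prices $\hat p$, an allocation $\hat X$, and a matrix $\hat V\in\mathbb R_+^{n\times m}$ under which $(\hat p,\hat X)$ is an equilibrium. It will not matter how these were obtained.

**Question 1 (Main Question).** By how much can a guarantee that $(\hat p,\hat X)$ satisfies under $\hat V$ fail under $V$?

**Definition 2.** The *abstraction error* is $\Delta V=V-\hat V$, with rows $\Delta v_i$. We write $\|\Delta V\|_{1,\infty}=\max_i\|\Delta v_i\|_1$.

**Result 1 (Informal Statement).** Each wrong entry of $\hat V$ costs at most a fixed multiple of its own error, and these costs add.

### 4.1 Preservation of LQFS Properties

An LQFS property compares the utility that buyers receive with the utility they would get from other bundles.

**Definition 3 (Kroer et al. 2022).** Let $\mathcal X$ be a set of allocations, which may depend on $p$ and $X$ but not on $V$.

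A *per-buyer LQFS property* is specified by $\mathcal X$, a quantifier $Q\in\{\forall,\exists\}$, weights $\lambda_1,\lambda_2\ge0$, and sets $I_i\subseteq[n]$. It holds at $(V,p,X)$ if, for every $X'\in\mathcal X$ and for $Q\,i\in[n]$,

$$
u_i(x_i)\ \ge\ \lambda_1\max_{i'\in[n]}u_i(x_{i'})+\lambda_2\min_{i'\in I_i}u_i(x'_{i'}). \tag{1}
$$

The last term is omitted if $\lambda_2=0$. Otherwise the sets $I_i$ are nonempty. We write $\lambda=\lambda_1+\lambda_2$.

A *global LQFS property* is specified by $\mathcal X$ and weights $w_i\ge0$. It holds at $(V,p,X)$ if, for every $X'\in\mathcal X$,

$$
\sum_i w_i\,u_i(x_i)\ \ge\ \sum_i w_i\,u_i(x'_i). \tag{2}
$$

The sets and weights specifying a property are held fixed when the valuations change. The following is Theorem 1 of Kroer et al.

**Theorem 1 (LQFS Properties Are Approximately Preserved).** *Suppose that an LQFS property holds at $(\hat V,\hat p,\hat X)$, and let $u_i$ denote utility under $V$.*

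*If the property is per-buyer, then for every $X'\in\mathcal X$ and for $Q\,i\in[n]$,*

$$
u_i(\hat x_i)\ \ge\ \lambda_1\max_{i'\in[n]}u_i(\hat x_{i'})+\lambda_2\min_{i'\in I_i}u_i(x'_{i'})-\max(1,\lambda)\,\|\Delta v_i\|_1 .
$$

*In particular, the error is at most $\max(1,\lambda_1+\lambda_2)\|\Delta V\|_{1,\infty}$.*

*If the property is global, then for every $X'\in\mathcal X$,*

$$
\sum_i w_i\,u_i(\hat x_i)\ \ge\ \sum_i w_i\,u_i(x'_i)-\sum_i w_i\|\Delta v_i\|_1 .
$$

In the proof, the *slack* of an inequality is its left side minus its right side.

*Proof.* Fix $\hat p$, $\hat X$ and $X'$, and raise entry $(i,j)$ of any valuation matrix by $t\ge0$. Only buyer $i$ is affected. That buyer's utility for each bundle $y$ rises by $ty_j\in[0,t]$, so any maximum or minimum of these utilities also rises by an amount in $[0,t]$. Hence each side of buyer $i$'s inequality (1) rises by an amount in $[0,\max(1,\lambda)t]$, and each side of (2) by an amount in $[0,w_it]$. Two numbers in $[0,c]$ differ by at most $c$, so the slacks change by at most $\max(1,\lambda)t$ and $w_it$ in absolute value. Lowering an entry is the same step in reverse.

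Now turn $\hat V$ into $V$ one entry at a time. In total, the slack of buyer $i$'s inequality (1) changes by at most $\max(1,\lambda)\|\Delta v_i\|_1$, and the slack of (2) by at most $\sum_iw_i\|\Delta v_i\|_1$. Thus every instance of (1) or (2) that holds under $\hat V$ holds under $V$ up to the stated error. This covers both choices of $Q$. ∎

### 4.2 Which Guarantees Follow?

We next recover the consequences that Kroer et al. draw from Theorem 1. Three of them measure how far $u_i(\hat x_i)$ falls short of a benchmark:

- For *regret*, the benchmark is the utility of the best bundle that $i$ can afford at $\hat p$.
- For *envy*, it is $\max_{i'}u_i(\hat x_{i'})$.
- For the *MMS gap*, it is the maximin share $\max_{X'}\min_{i'}u_i(x'_{i'})$ of Budish (2011). With divisible items and linear utilities this is the proportional share.

**Theorem 2 (Equilibrium Guarantees).** *Let $(\hat p,\hat X)$ be a market equilibrium under $\hat V$. Then the following hold under $V$.*

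1. *The regret of buyer $i$ is at most $\|\Delta v_i\|_1$. If budgets are equal, so are the buyer's envy and MMS gap.*
2. *In every alternative allocation, some buyer $i$ gains at most $\|\Delta v_i\|_1$.*
3. *If $\hat X$ maximizes welfare with weights $\beta_i\ge0$ under $\hat V$, then it does so under $V$ up to an error of $\sum_i\beta_i\|\Delta v_i\|_1$.*

*Proof.* We use the representations given by Kroer et al.

| Property | $\mathcal X$ | $Q$ | $(\lambda_1,\lambda_2)$ | $I_i$ |
|---|---|---|---|---|
| No regret | allocations with $\hat p\cdot x'_i\le B_i$ for all $i$ | $\forall$ | $(0,1)$ | $\{i\}$ |
| No envy | $\{\hat X\}$ | $\forall$ | $(1,0)$ | unused |
| Maximin share | all allocations | $\forall$ | $(0,1)$ | $[n]$ |
| No strong Pareto improvement | all allocations | $\exists$ | $(0,1)$ | $\{i\}$ |

By Theorem 1, it suffices to check these properties under $\hat V$. No regret is part of the definition of equilibrium. Since $\hat X$ is full, every allocation $X'$ satisfies

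$$
\sum_i\hat p\cdot x'_i\ \le\ \sum_i\hat p\cdot\hat x_i\ \le\ \sum_iB_i .
$$

So some buyer $i$ can afford $x'_i$ and does not strictly prefer it to $\hat x_i$. This rules out a strong Pareto improvement.

If budgets are equal, every buyer can afford that row of $X'$, which gives the maximin share guarantee. Every buyer can then also afford each row of $\hat X$, which gives no envy.

Part 3 is the global case of Theorem 1, with $w_i=\beta_i$ and $\mathcal X$ the set of all allocations. ∎

### 4.3 Beyond LQFS Properties

The proof of Theorem 1 uses only that $u_i(y)$ depends on $V$ through $v_i$, and that it rises by an amount in $[0,t]$ when one entry of $v_i$ rises by $t$. The theorem therefore holds, with the same proof and constants, for all utilities of this kind. Two non-additive examples are budget-additive utilities $\min(c_i,\,v_i\cdot y)$ with fixed caps $c_i$, and unit-demand utilities $\max_j v_{ij}y_j$.

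The particular shape of (1) is not essential either. If we also record the direction of each step, we get a finer bound. Let

$$
a_i=\sum_j\max(0,\hat v_{ij}-v_{ij}),\qquad b_i=\sum_j\max(0,v_{ij}-\hat v_{ij})
$$

be the total overestimate and underestimate for buyer $i$, so that $a_i+b_i=\|\Delta v_i\|_1$.

**Theorem 3 (One-Sided Errors).** *Let $L,R:\mathbb R^m_+\to\mathbb R$ and $\lambda\ge0$. Suppose that raising any one coordinate by $t\ge0$ raises $L$ by an amount in $[0,t]$ and $R$ by an amount in $[0,\lambda t]$. If $L(\hat v_i)\ge R(\hat v_i)$, then*

$$
L(v_i)\ \ge\ R(v_i)-(a_i+\lambda b_i).
$$

*Proof.* Turn $\hat v_i$ into $v_i$ one coordinate at a time. A step down by $t$ lowers $L$ by at most $t$ and does not raise $R$. A step up by $t$ raises $R$ by at most $\lambda t$ and does not lower $L$. The steps down total $a_i$, and the steps up total $b_i$. ∎

Applied to the two sides of (1), this sharpens the per-buyer error in Theorem 1 to $a_i+\lambda b_i$. It also applies to envy-freeness up to one indivisible item. There $L$ is the utility of buyer $i$'s own bundle, $R$ is the least utility obtained by deleting one item from another buyer's nonempty bundle, and $\lambda=1$.

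The comparison set does have to stay fixed. Kroer et al. give an example in which the welfare gain from a Pareto improvement stays bounded away from zero as $\Delta V\to0$. The set of Pareto improvements depends on $V$, so our argument does not apply to it.

### 4.4 Tightness of the Constants

Kroer et al. show that their bounds are attained for properties with $\lambda=1$ and for weighted welfare. The following example covers every $\lambda>0$.

**Example 1.** Fix $\lambda>0$, $a,b\ge0$ and $T>a/\lambda$. Take two buyers with linear utilities, two items, and

$$
\hat V=\begin{bmatrix}\lambda T&T\\0&1\end{bmatrix},\qquad
V=\begin{bmatrix}\lambda T-a&T+b\\0&1\end{bmatrix},\qquad
B=\hat p=(\lambda,1).
$$

Let $\hat X$ give item $i$ to buyer $i$. This is an equilibrium under $\hat V$. Buyer 1 gets utility $T$ per unit of money from either item and spends the whole budget, while buyer 2 receives all of the only item they value.

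Let $X'$ swap the two items, and take $\mathcal X=\{X'\}$, $Q=\forall$, $(\lambda_1,\lambda_2)=(0,\lambda)$ and $I_i=\{i\}$. Under $\hat V$, the two instances of (1) read $\lambda T\ge\lambda T$ and $1\ge0$. Under $V$, the slack for buyer 1 is

$$
(\lambda T-a)-\lambda(T+b)=-(a+\lambda b).
$$

So Theorem 3 holds with equality. Taking $a=0<b$ if $\lambda\ge1$, and $b=0<a$ otherwise, gives an error of exactly $\max(1,\lambda)\|\Delta V\|_{1,\infty}$. With $\lambda=1$ and $w=(1,0)$, the same market attains the global bound.

## 5 Conclusion and Future Directions

The preservation theorem for LQFS properties reduces to the case of a single changed valuation, where it holds because both sides of each inequality move in the same direction. One argument covers per-buyer and global properties, divisible and indivisible items, and linear and quasi-linear utilities.

We held the prices and allocation fixed throughout. A natural next question, raised by Kroer et al., is how far the equilibrium itself moves under abstraction. It would be interesting to know whether changing one entry at a time gives useful bounds there.

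## A Appendix: Comparison with the Original Proof

The proof of Kroer et al. has five steps.

1. Select bundles $y$ and $z$ to stand for the maximum and the minimum in (1).
2. Expand the inequality in coordinates, carrying the quasi-linear terms along.
3. Substitute $\hat v_i=v_i-\Delta v_i$, and bound the error term $\Delta v_i\cdot(\hat x_i-\lambda_1y-\lambda_2z)$ coordinate by coordinate.
4. Rewrite the result in terms of utilities, restoring the maximum and the minimum.
5. Carry out a separate calculation for (2).

Our proof keeps the elementary inequality behind step 3 and applies it directly to the movements of the two sides. Steps 1, 2 and 4 disappear, together with the need for additivity. Step 5 merges with the per-buyer case.

Step 1 is the delicate one. To use the hypothesis, $z$ must be a minimizer under $\hat V$, whereas the arXiv text selects a minimizer under $V$. To see the difference, take $\hat v_i=(1,3)$, $v_i=(3,1)$, $\hat x_i=(1,0)$ and $(\lambda_1,\lambda_2)=(0,1)$, with the minimum ranging over the two single items. The hypothesis reads $1\ge\min(1,3)$, but substituting the minimizer under $V$ turns it into $1\ge3$. This slip is easily repaired by selecting $z$ under $\hat V$, and it does not affect the theorem. The proof in Section 4.1 has no such selection to make.

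Finally, the global bound in that text has a weight printed with subscript $1$ in place of $i$. We have read this as a typographical error, in agreement with the definition and proof given there.
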